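\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\stmt}[1]{\medskip\noindent{\bf #1}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}
\newcommand{\E}{\mathbb E}
\newcommand{\Ent}{\mathrm{Ent}}

\begin{document}
\begin{center}
{\large\bf Decomposing a Voting System into Games\\ on Which the Two Power Indices Agree}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Cheung and Ng measured the Legislative Council of Hong Kong (Legco) by the number of weighted, complete or weakly complete games needed to write it as an intersection. In all three classes, the Shapley-Shubik and Banzhaf indices rank the players alike. We ask the factors to have only this property, and call the resulting number the $O$-dimension. The Legco model has $O$-dimension $1$ unless it has $18$ members. By contrast, an explicit system of $n$ voters, sitting in committees of two and of five, has $O$-dimension $e^{\Theta(\sqrt n)}$. This is nearly the worst case: every simple game with $n$ players has $O$-dimension at most $\exp(O(\sqrt n\log^{3/2}n))$. The largest $O$-dimension is therefore $\exp(n^{1/2+o(1)})$, whereas the largest dimension is known to be $2^{n-o(n)}$.
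\end{abstract}

\section{Introduction}

Cheung and Ng (2014) modelled Legco as a simple game with two equal chambers and one virtual player, the government. They found that it has dimension $3$, that is, three weighted games are needed to write it as an intersection. They then allowed the factors to be complete or weakly complete, which gives the $C$-dimension and the $W$-dimension (see Freixas and Marciniak (2010) for such extensions). The $W$-dimension of Legco is only $2$. In the second half of their paper they compared the Shapley-Shubik and Banzhaf indices of the government.

The two halves are related. These indices rank the players in the same way in weighted games (Tomiyama (1987)), complete games (Diffo Lambo and Moulen (2002)) and weakly complete games (Carreras and Freixas (2008)). The same holds in the larger classes of semicoherent and coherent games (Freixas (2010)), but not in general (Straffin (1977)). So the chain of relaxations has a natural end, at which the factors are required only to make the two rankings agree. We call the corresponding dimension the $O$-dimension. A lower bound for it holds for every class in the chain at once. In this article we ask how large it can be.

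For the classical dimension much is known. The Lisbon rules of the EU Council have dimension $8$ (Kober and Weltge (2021), Ley et al. (2026)). Unions of games on disjoint sets of players can have exponential dimension (Freixas and Puente (2001)), and Olsen et al. (2016) showed that the maximum over $n$ players is $2^{n-o(n)}$. Their proof swaps players between two losing coalitions, so it also applies to the $C$-dimension. Arguments about pairs of coalitions give nothing for the $O$-dimension (see section 2), and we know of no earlier study of it.

In section 3 we find the $O$-dimension of Legco for every size. We then show that a union of many disjoint copies of a suitable game has very large $O$-dimension. The $70$-member Legco is suitable, and a seven-player game gives the lower bound $e^{c\sqrt n}$. In section 4 we prove the upper bound $\exp(O(\sqrt n\log^{3/2}n))$ for all simple games, so the exponent $1/2$ cannot be improved. For our example the logarithmic factor can be removed, but in general we leave this open. Section 5 concludes.

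\section{$O$-dimension of a simple game}

We identify a simple game on a set $N$ of $n$ players with its family $L$ of {\it losing} coalitions. Thus a game is a family $L\subseteq 2^N$ that is closed under taking subsets, with $\emptyset\in L$ and $N\notin L$. An intersection of games in the usual sense corresponds to a union of these families. We write $S+i$ for $S\cup\{i\}$. Logarithms are natural.

A {\it swing} for $i$ is a set $S\in L$ with $S+i\notin L$. A player is {\it null} if it has no swings, and is a {\it passer} if it wins alone. The Banzhaf index of $i$ is proportional to the number $b_i(L)$ of its swings. The Shapley-Shubik index is
$$\varphi_i(L)=\sum_{S\text{ a swing for }i}w_{|S|},\qquad w_s=\frac{s!\,(n-1-s)!}{n!}.$$
It is the probability that $i$ is the {\it pivot} of a random ordering of $N$, the player whose arrival first makes the coalition win. Hence, for two games on $N$,
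\begin{equation}\label{pivot}
\|\varphi(K)-\varphi(L)\|_1\le 2\Pr(\text{the pivots of $K$ and $L$ differ}).
\end{equation}

\stmt{Definition 1.} A game is {\it ordinal} if $\varphi_i>\varphi_j\Leftrightarrow b_i>b_j$ for all players $i,j$. The {\it $O$-dimension} of $L$ is the least $d$ such that $L=K_1\cup\dots\cup K_d$ for ordinal games $K_1,\dots,K_d$ on $N$.
\medskip

A game is weakly complete if, of any two players, one has at least as many swings of each size as the other. Such a game is ordinal, so
$$O\text{-dimension}\le W\text{-dimension}\le C\text{-dimension}\le\text{dimension}.$$
Adding null players to an ordinal game leaves it ordinal.

It will be convenient to count losing coalitions rather than swings. Put
$$u_s=w_{s-1}+w_s=\frac{(s-1)!\,(n-1-s)!}{(n-1)!},\qquad \Phi(L)=\sum_{S\in L}w_{|S|},$$
$$d_i(L)=|\{S\in L:i\in S\}|,\qquad \sigma_i(L)=\sum_{S\in L,\ i\in S}u_{|S|}.$$
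The members of $L$ that avoid $i$ and are not swings for $i$ correspond, through $S\mapsto S+i$, to the members that contain $i$. Therefore
\begin{equation}\label{dual}
b_i=|L|-2d_i,\qquad \varphi_i=\Phi-\sigma_i .
\end{equation}
So a game is ordinal exactly when $d$ and $\sigma$ rank the players alike. Also, every passer has Shapley-Shubik index $\Phi$.

It follows from (\ref{dual}) that $2^X$ and $2^X\cup2^Y$ are ordinal for all proper subsets $X,Y$ of $N$. In particular, any two losing coalitions can be placed in a common factor.

\section{Legco and federations}

\stmt{Definition 2} (Cheung and Ng (2014)). Legco of size $2\ell$ has two chambers of $\ell$ members each, and a further player $g$. A coalition containing $g$ wins when it has more than $\ell$ members besides $g$. A coalition without $g$ wins when it has more than half of each chamber.

\stmt{Proposition 1.} {\it Legco of size $2\ell$ has $O$-dimension $2$ if $\ell=9$, and $O$-dimension $1$ otherwise.}

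\stmt{Proof.} Cheung and Ng showed that Legco is weakly complete for even $\ell$, and has $W$-dimension $2$ for odd $\ell\ge5$. It remains to decide for which odd $\ell$ it is ordinal. All members are symmetric, so we compare member $1$ with $g$. For odd $\ell$ their formulas read
$$b_1=\binom{2\ell-1}{\ell}+2^{\ell-1}\binom{\ell-1}{(\ell-1)/2},\qquad b_g=4^{\ell-1}-\binom{2\ell-1}{\ell}.$$
Let $p_k$ be the probability that a random set of $k$ members lacks a majority in some chamber. Then $\rho=(2\ell+1)\varphi_g$ equals $\sum_{k>\ell}p_k$, and $\varphi_g-\varphi_1$ has the sign of $\rho-1$. The first values are
$$\begin{array}{c|ccccc}
\ell&1&3&5&7&9\\ \hline
b_1&2&18&222&2996&42230\\
b_g&0&6&130&2380&41226\\
\rho&0&8/20&174/252&3184/3432&55070/48620
\end{array}$$
so the two rankings agree for $\ell\le7$ and disagree for $\ell=9$.

Let $\ell\ge11$. From $\binom{2j}{j}\le4^j/\sqrt{\pi j}$ we get
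$$b_g-b_1\ge4^{\ell-1}\Big(1-\frac4{\sqrt{\pi\ell}}-\sqrt{\frac2{\pi(\ell-1)}}\Big)>0.$$
Put $t_\ell=\binom{\ell}{(\ell+1)/2}^2/\binom{2\ell}{\ell+1}$. Then $p_{\ell+1}=1-t_\ell$ and $p_{\ell+2}=1-2t_\ell\frac{\ell+2}{\ell+3}$. Moreover,
$$t_{11}=\frac{213444}{646646}<\frac13,\qquad \frac{t_{\ell+2}}{t_\ell}=\frac{4\ell(\ell+2)^2}{(\ell+3)(2\ell+1)(2\ell+3)}<1.$$
Hence $\rho\ge2-3t_\ell>1$, and both indices put $g$ first.\done

\stmt{Definition 3.} The {\it federation} $L_0^m$ consists of $m$ disjoint copies of a game $L_0$. A coalition wins if it wins in at least one copy. Player $i$ of copy $t$ is denoted by $i_t$.
\medskip

In a large federation the Banzhaf ranking is that of $L_0$, while the Shapley-Shubik ranking is governed by the smallest winning coalitions. We show that a disagreement between them survives the removal of almost all losing coalitions.

\stmt{Theorem 1.} {\it Let the smallest winning coalitions of $L_0$ have size $s\ge2$, and let $c_i$ be the number of them that contain $i$. Suppose that $c_x>c_y$ and $b_x(L_0)<b_y(L_0)$ for two players $x,y$. Then there is $\varepsilon>0$ such that the following holds for all large $m$. Every game $K\subseteq L_0^m$ with $|K|\ge\exp(-\varepsilon m^{1/s})\,|L_0^m|$ satisfies
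$$\varphi_{x_t}(K)>\varphi_{y_t}(K)\quad\text{and}\quad b_{x_t}(K)<b_{y_t}(K)$$
for at least half of the copies $t$. Consequently $L_0^m$ has $O$-dimension at least $\exp(\varepsilon m^{1/s})$. The same holds if a bounded number of passers is added.}

\stmt{Proof.} Put $L=L_0^m$, $\mu=|L_0|$ and $D=\varepsilon m^{1/s}$. Implied constants depend only on $L_0$. Let $X=(X_1,\dots,X_m)$ be a uniformly random member of $K$, split into its parts in the copies. Its entropy satisfies $\Ent(X)\ge m\log\mu-D$.

\smallskip
{\it The Banzhaf index of $K$.} By subadditivity, $\sum_t(\log\mu-\Ent(X_t))\le D$. By (\ref{dual}), $d_x(L_0)\ge d_y(L_0)+1$. So if $d_{x_t}(K)\le d_{y_t}(K)$, then $X_t$ is at total variation distance at least $1/(2\mu)$ from the uniform law on $L_0$. Pinsker's inequality then gives $\log\mu-\Ent(X_t)\ge1/(2\mu^2)$. Thus $b_{x_t}(K)<b_{y_t}(K)$ for all but $2\mu^2D\le m/4$ copies.

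\smallskip
{\it The Shapley-Shubik index of $L$.} Give the players independent uniform arrival times in $[0,1]$, as in Owen (1972), and let $S_p$ be the set that has arrived by time $p$. It wins in a given copy with probability $h(p)\ge p^s$. Conditioning on the arrival time of $i_t$ gives
$$m\varphi_{i_t}(L)=m\int_0^1\big(c_ip^{s-1}+O(p^s)\big)(1-h(p))^{m-1}dp=c_iJ_m+O(m^{-1/s}),$$
where $J_m$ does not depend on $i$. The left sides sum to $1$ over one copy, so $J_m\to1/\sum_ic_i$. With $\gamma=1/(2\sum_ic_i)$ we obtain, for large $m$,
\begin{equation}\label{gap}
\varphi_{x_t}(L)-\varphi_{y_t}(L)\ge\gamma/m .
\end{equation}

{\it Small losing coalitions mostly belong to $K$.} We claim that
\begin{equation}\label{small}
\Pr(S_p\in L\setminus K)\le\mu pD\qquad(p\le1/\mu).
\end{equation}
Let $I$ contain each copy independently with probability $\theta=\mu p$. The chain rule gives $\E_I\Ent(X_I)\ge\theta\,\Ent(X)$, a form of Shearer's inequality (Chung et al. (1986)). Among the $\mu^{|I|}$ members of $L$ supported on $I$, let $\delta_I$ be the proportion that lie in $K$. Every value of $X_I$ lies in $K$, so $\log\delta_I\ge\Ent(X_I)-|I|\log\mu$. If $Y$ is a uniform member of $L$ supported on the random set $I$, it follows that
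$$\Pr(Y\notin K)=\E(1-\delta_I)\le-\E\log\delta_I\le\theta D.$$
The parts of $Y$ are independent, and each equals a given nonempty member of $L_0$ with probability $p$. The corresponding part of $S_p$ does so with probability at most $p$. We can therefore couple them so that $S_p\subseteq Y$ whenever $S_p\in L$. This proves (\ref{small}).

\smallskip
{\it The Shapley-Shubik index of $K$.} Put $p_0=\Lambda m^{-1/s}$ for a constant $\Lambda\ge1$. The pivot of $L$ arrives after $p_0$ with probability at most $e^{-\Lambda^s}$. If the pivots of $K$ and $L$ differ, the predecessors of the pivot of $L$ form a member of $L\setminus K$. Let $Z_p$ be the number of players for whom $S_p$ is a swing in $L$. Then
$$\Pr(\text{the pivots differ})\le e^{-\Lambda^s}+\int_0^{p_0}\frac{\E\big[Z_p\mathbf 1\{S_p\in L\setminus K\}\big]}{1-p}\,dp .$$
Up to a constant factor, $Z_p$ is at most the number of copies in which $S_p$ has at least $s-1$ players. This number is binomial with mean $O(mp^{s-1})$. As $mp_0^{s-1}\ge1$, we have $(\E Z_p^2)^{1/2}=O(mp_0^{s-1})$ for $p\le p_0$. By (\ref{small}) and the Cauchy-Schwarz inequality, the integral is
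$$O\big(mp_0^s\sqrt{p_0D}\big)=O\big(\Lambda^s\sqrt{\Lambda\varepsilon}\big).$$
Choose $\Lambda$ and then $\varepsilon$ so that the whole bound is at most $\gamma/9$. By (\ref{pivot}), $\|\varphi(K)-\varphi(L)\|_1\le\gamma/4$. By (\ref{gap}), at most $m/4$ copies have $\varphi_{x_t}(K)\le\varphi_{y_t}(K)$. This proves the first assertion.

Adding a bounded number of passers to $K$ does not change the numbers $d_i$. One of them arrives before $p_0$ with probability $o(1)$, so the pivot still differs from that of $L$ with probability at most $\gamma/8$, which suffices. Finally, if $L$ is a union of at most $e^D$ games, one of them has at least $e^{-D}|L|$ members and so is not ordinal.\done

\stmt{Example 1.} Let $L_0$ be Legco with $\ell\ge11$ odd. Its smallest winning coalitions have size $\ell+1$ and avoid $g$, as Cheung and Ng observed in proving their Proposition 1(d). We saw that $b_1<b_g$. So although $L_0$ is ordinal, $L_0^m$ has $O$-dimension at least $\exp(\varepsilon m^{1/(\ell+1)})$ for large $m$.

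\stmt{Example 2.} The {\it committee system} has $n=7m$ voters, divided into $m$ committees of two and $m$ committees of five. A bill passes if more than half of some committee supports it. This is $L_0^m$, where $L_0$ has one committee of each size, and $s=2$. For $x$ in the smaller committee and $y$ in the larger, $c_x=1$, $c_y=0$, $b_x=16$ and $b_y=18$. So for large $n$ the $O$-dimension is at least $e^{c\sqrt n}$, with an absolute $c>0$. Adding up to six passers gives such a game for every large $n$.

\section{Aligning the power indices}

For the upper bound we first show that, in a game where only the passers are powerful, the two rankings can be aligned by changing only coalitions that meet a small set $H$. We then cover an arbitrary game by few games obtained in this way.

\subsection{Balancing and rounding}

\stmt{Lemma 1.} {\it Let a finite set $J$ be partitioned into classes, and let $g:[0,1]^J\to\mathbb R^J$ be continuous. Suppose that $g_i(x)<g_j(x)$ whenever $i,j$ are in the same class, $x_i=0$ and $x_j=1$. Then for some $x$ the vector $g(x)$ is constant on each class.}

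\stmt{Proof.} Put $z_j=x_j-g_j(x)$. By Brouwer's theorem, the map $x_j\mapsto\min(1,z_j-\min_iz_i)$, with $i$ ranging over the class of $j$, has a fixed point $x$. If $i$ attains the minimum in a class, then $x_i=0$. For $j$ in this class, $x_j<1$ gives $g_j=g_i$, while $x_j=1$ gives $g_j\le g_i$, which is excluded.\done

The next lemma is the rounding argument of Beck and Fiala (1981).

\stmt{Lemma 2.} {\it Let $(v_e)_{e\in E}$ be finitely many real vectors with $\|v_e\|_1\le t$, and let $f\in[0,1]^E$. Then $\|\sum_{e\in Y}v_e-\sum_ef(e)v_e\|_\infty\le t$ for some $Y\subseteq E$.}

\stmt{Proof.} Call $e$ free if $0<f(e)<1$. Call a coordinate $i$ active if $\sum_{e\text{ free}}|v_e(i)|>t$. While free elements remain, they outnumber the active coordinates. So we can move the free values, keeping the active coordinates of $\sum f(e)v_e$ fixed, until one of them reaches $0$ or $1$. Once a coordinate is inactive, it changes by at most $t$ in total.\done

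\subsection{Games without powerful players}

\stmt{Proposition 2.} {\it There is an absolute constant $\eta\in(0,1/100)$ with the following property. Let $B$ be a game with $n$ players, of whom $R$ are passers. Let $V$ be the set of the others, $a=|V|$, and let $r$ be an integer with $\sqrt n/\eta\le r\le\min(R,\eta a)$. Suppose that for every $i\in V$:
\begin{enumerate}
\item[(i)] $\varphi_i(B)\le\eta ra/(Rn^2)$;
\item[(ii)] $i$ has at most $\eta r$ swings of size $1$ and at most $\eta ra$ swings of size $2$.
\end{enumerate}
Then for every $H\subseteq V$ with $|H|=3r$ there is an ordinal game $K\subseteq B$ that contains all members of $B$ disjoint from $H$.}

\stmt{Proof.} All implied constants are absolute and independent of $\eta$, which we take sufficiently small. The hypotheses force $r\ge\eta^{-3}$.

Let $z\le\eta r$ be the largest number of swings of size $1$ of a player in $V$. Each $i\in V$ lies in at most $z$ pairs of $V$ outside $B$. If $\{i,j,l\}\notin B$, then $\{j,l\}$ is a swing for $i$ or lies outside $B$. Hence
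\begin{equation}\label{triples}
\text{each $i\in V$ lies in at most $2\eta ra$ triples of $V$ outside $B$.}
\end{equation}
Note that $u_2=\Theta(n^{-2})$ and $u_3=\Theta(n^{-3})$. We also have
\begin{equation}\label{pairs}
zu_2=O(\eta ra)\,u_3 .
\end{equation}
For $a>R$ this follows from $z\le\eta r$. For $a\le R$ it follows from (i), which gives $zw_1\le2\eta ra/n^3$.

Fix $F\subseteq H$ with $|F|=r$. We first make the values $\sigma_i$ nearly constant on two large classes, and then use $F$ to put them in the right order.

\stmt{Step 1.} {\it There are a partition $V\setminus F=A\cup G$ with $G\subseteq H$, and a game $K_1$ with $B\cap2^A\subseteq K_1\subseteq B\cap2^{A\cup G}$, such that in $K_1$:
\begin{enumerate}
\item[(a)] $\sigma$ varies by $O(\eta ra)u_3$ over $A$, and likewise over $G$;
\item[(b)] every player of $A\cup G$ lies in at least $a^2/4$ triples, and the pairs are exactly the pairs of $B$ inside $A\cup G$ that meet $A$;
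\item[(c)] $\sigma_i-\sigma_h=\Omega(a^2)u_3$ and $d_i-d_h=\Omega(a^2)$ for $i\in A$, $h\in G$.
\end{enumerate}}

If $a\le R$, take $G=\emptyset$ and $K_1=B\cap2^A$. For $i\in A$ we have $0\le\varphi_i(K_1)\le\varphi_i(B)\le2\eta ra/n^3$, which gives (a). Property (b) follows from (\ref{triples}), and (c) is void.

Suppose now that $a>R$. Put
$$k=\lceil8n/R\rceil,\qquad m=\lfloor(a-2r)/k^2\rfloor,\qquad q=\lfloor(a-2r)/m\rfloor .$$
Then $16\le k\le9\eta\sqrt n$, $m=\Theta(n/k^2)$ is large, and $k^2\le q\le2k^2$. Also $0\le a-2r-qm<\min(m,k^2)\le\sqrt a\le r$. So we can choose $G\subseteq H\setminus F$ with $r\le|G|\le2r$ such that $A=V\setminus(F\cup G)$ has exactly $qm$ players. Divide $A$ into $q$ {\it cells} of size $m$.

We have $|A|\ge0.45n$, $|A|/n=1-O(1/k)$ and $k^2=O(\eta^2n)$. Consequently, uniformly for $s\le2k$,
\begin{equation}\label{binom}
\binom{|A|-1}{s},\ \binom{|A|}{s},\ \binom ns=\Theta\Big(\frac{n^s}{s!}\Big),\qquad w_s,\ u_{s+1}=\Theta\Big(\frac{s!}{n^{s+1}}\Big).
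\end{equation}
We shall use the following fact.
\begin{enumerate}
\item[$(*)$] For $j\in V$ and $s\le2k$, all but a fraction $O(\eta)$ of the $s$-subsets $S$ of $A\setminus\{j\}$ satisfy $S+j\in B$.
\end{enumerate}
The exceptional fraction is nondecreasing in $s$, so we may take $s=2k$. By (i), $\varphi_i(B)\le\eta/n$ on $V$. If the first $2k$ players of a random ordering lie in $A$ and win, then the pivot is in $V$, an event of probability at most $\eta$. So at most $\eta\binom n{2k}$ of the sets $S$ lie outside $B$. At most $\varphi_j(B)/w_{2k}\le\eta\binom n{2k}$ of them are swings for $j$. Now $(*)$ follows from (\ref{binom}).

\smallskip
{\it A family of model games.} Call $S\subseteq A$ {\it scattered} if it has at most one player in each cell. Let $E$ be the set of triples $e=\{h,i,j\}$ with $h\in G$ and with $i,j$ in a common cell. Let $M_\emptyset$ consist of all subsets of $A$, together with all $S+h$ where $h\in G$, $S$ is scattered and $|S|\le k$. For $e\in E$, let $Q_e$ consist of all $e\cup S$ where $S$ is scattered, avoids the cell of $e$, and has $|S|\le k-2$. For every $Y\subseteq E$, the disjoint union
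$$M_Y=M_\emptyset\cup\bigcup_{e\in Y}Q_e$$
is a game. We shall take $K_1=B\cap M_Y$ for a suitable $Y$. By (\ref{dual}), the vectors $\sigma$ and $\varphi$ of $M_Y$ and of $B\cap M_Y$ are affine functions of the indicator of $Y$. We extend them affinely to $f\in[0,1]^E$, writing $M_f$ in place of $M_Y$.

\smallskip
{\it Intersecting with $B$ has little effect.} We claim that for all $f$, all $i\in A$ and all $h\in G$,
\begin{equation}\label{compare}
\begin{split}
|\varphi_i(B\cap M_f)-\varphi_i(M_f)|&=O(\eta rk/n^2),\\
|\sigma_h(B\cap M_f)-\sigma_h(M_f)|&=O(\eta k/n).
\end{split}
\end{equation}
By convexity it suffices to treat $M_Y$. By $(*)$ and (\ref{binom}), the second difference is at most $O(\eta)\sum_{s\le k}\binom{|A|}su_{s+1}=O(\eta k/n)$.

For the first, a swing for $i$ in $B\cap M_Y$ that is not a swing in $M_Y$ is a swing in $B$. These have total weight at most $\varphi_i(B)=O(\eta rk/n^2)$. A swing in $M_Y$ that is not a swing in $B\cap M_Y$ lies outside $B$. It consists of one $h\in G$ and at most $k$ players of $A$. Either it has exactly $k$ players of $A$, or it contains a player $j$ of the cell of $i$. So it is of one of three kinds.
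\begin{itemize}
\item It has exactly $k$ players of $A$. By $(*)$, the total weight of these is $O(\eta r)\binom{|A|}kw_{k+1}=O(\eta rk/n^2)$.
\item It is $S+h+j$ with $S+h\notin B$. By $(*)$, the total weight is
$$O(\eta rm)\sum_{s<k}\binom{|A|}sw_{s+2}=O(\eta rmk^3/n^3)=O(\eta rk/n^2).$$
\item It is $S+h+j$ with $S+h$ a swing for $j$ in $B$. Since $w_{s+1}/w_s=O(k/n)$ for $s\le k$, the total weight is $O(mk/n)\max_{j\in A}\varphi_j(B)=O(\eta rk/n^2)$.
\end{itemize}
This proves (\ref{compare}).

\smallskip
{\it Balancing.} The family $Q_e$ contributes
$$\gamma=\sum_{s=0}^{k-2}\binom{q-1}sm^su_{s+3}=\Theta(k^3/n^3)$$
to $\sigma$ at each of the three players of $e$. Here we used (\ref{binom}) and $q\ge k^2$. It contributes nothing at the other players of $G$ or of the cell of $e$. At each player of another cell it contributes the same amount $\gamma'\le(k-2)\gamma/((q-1)m)\le\gamma/(km)$.

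For $x\in[0,1]^{A\cup G}$, write $\bar x_C$ for the mean of $x$ over a set $C$. For $h\in G$ and $i,j$ in a cell $C$, define
$$f(\{h,i,j\})=\tfrac14(1+x_h+x_i+x_j-\bar x_C)\in[0,1].$$
For $i\in C$ we then have
$$\sum_{e\ni i}f(e)=\tfrac14|G|\big((m-1)(1+\bar x_G)+(m-2)x_i+\bar x_C\big).$$
The other cells contribute to $\sigma_i(M_f)$ the amount $\gamma'\sum_{e\in E}f(e)$, less a term between $0$ and $\gamma'|G|m^2/2\le\gamma|G|m/32$. Also $\sigma(M_\emptyset)$ is constant on $A$ and on $G$. So if $i,j\in A$, $x_i=0$ and $x_j=1$, then in $M_f$
$$\varphi_i-\varphi_j=\sigma_j-\sigma_i\ge\gamma|G|\Big(\frac{m-3}4-\frac m{32}\Big)=\Omega(rk/n^2).$$
If $h,h'\in G$, $x_h=0$ and $x_{h'}=1$, then in $M_f$
$$\sigma_{h'}-\sigma_h=\frac{\gamma q}4\binom m2=\Omega(k/n).$$
By (\ref{compare}), both differences remain positive in $B\cap M_f$. Lemma 1 gives an $f$ for which $\sigma(B\cap M_f)$, and hence $\varphi(B\cap M_f)$, is constant on $A$ and on $G$.

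\smallskip
{\it Rounding.} Let $v_e=\varphi(B\cap M_{\{e\}})-\varphi(B\cap M_\emptyset)$. The pivots of these two games differ only if all three players of $e$ precede all $R$ passers of $B$. So $\|v_e\|_1\le12/R^3$ by (\ref{pivot}). As $R^3r\ge r^4\ge n^2/\eta^4$, this is $O(\eta ra)u_3$. Lemma 2 gives a set $Y$ for which $K_1=B\cap M_Y$ satisfies (a).

Property (b) follows from (\ref{triples}) and the definition of $M_\emptyset$, because all but a fraction $1/q$ of the pairs in $A$ are scattered. For (c), let $i\in A$ and $h\in G$. By $(*)$,
$$\sigma_i\ge(1-O(\eta))\sum_{s\le2k}\binom{|A|}su_{s+1},\qquad \sigma_h\le\sum_{s\le k}\binom{|A|}su_{s+1}.$$
Every term of these sums is $\Theta(1/n)$, so $\sigma_i-\sigma_h=\Omega(k/n)=\Omega(a^2)u_3$. Likewise $d_i\ge\frac12\binom{|A|}{2k}\ge3\binom{|A|}k$ and $d_h\le2\binom{|A|}k$, so $d_i-d_h=\Omega(a^2)$. This completes Step 1.

\stmt{Step 2.} Let $K_2$ be $K_1$ together with all members of $B$ of size at most $2$. Consider the three classes $A$, $G$ and $F$. Within a class, the numbers of new pairs at two players differ by at most $z$. Define
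$$y_i=\big(\sigma_i(K_2)-\min_j\sigma_j(K_2)\big)/u_3,$$
where $j$ ranges over the class of $i$. By (a) and (\ref{pairs}), $y_i=O(\eta ra)$. Number the players of each class by $\rho_i=1,2,\dots$ in nondecreasing order of $d_i(K_2)-y_i$, and put $t_i=7\rho_i-y_i=O(\eta ra)$.

Let $E'$ be the set of triples of $B$ with exactly one player in $F$. None is in $K_2$, and adding any of them to $K_2$ gives a game. For $x\in[0,1]^V$ and $e\in E'$, put $f(e)=\frac1{12}\sum_{i\in e}x_i$. By (\ref{triples}), up to an error $O(\eta ra)$ and a term that is constant on each class,
$$\sum_{e\ni i}f(e)=\begin{cases}r(a-r-2)\,x_i/12,&i\in A\cup G,\\[2pt] \binom{a-r}2\,x_i/12,&i\in F.\end{cases}$$
Both coefficients are $\Omega(ra)$. So Lemma 1 applies to $g_i(x)=\sum_{e\ni i}f(e)-t_i$. Round the resulting $f$ by Lemma 2, applied to the indicator vectors of the triples, and add the selected triples to $K_2$. Call this game $K$.

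Each added triple raises $d_i$ and $\sigma_i/u_3$ by $1$ at each of its players. Hence, within a class,
\begin{align*}
\sigma_i(K)/u_3&=\text{constant}+7\rho_i+\xi_i,\\
d_i(K)&=\text{constant}+(d_i(K_2)-y_i)+7\rho_i+\xi_i,
\end{align*}
with $|\xi_i|\le3$. Both are strictly increasing in $\rho_i$.

It remains to compare different classes. If $G\ne\emptyset$, then $a>n/2$. In passing from $K_1$ to $K$, a player of $G$ gains at most $3r$ pairs and $ra$ triples. This adds $O(\eta a^2)$ to $d$ and to $\sigma/u_3$, so by (c) both $d$ and $\sigma$ are larger on $A$ than on $G$. A player of $F$ lies in at most $a-1$ pairs, at most $a^2/8+3$ triples, and no larger member of $K$. A player of $A\cup G$ lies in at least $a-1-z$ pairs and $a^2/4$ triples. By (\ref{pairs}), both $d$ and $\sigma$ are larger on $A\cup G$ than on $F$. Finally, both are positive on $V$ and zero on the passers.

Thus $K$ is ordinal. It contains $B\cap2^A$, and $V\setminus H\subseteq A$.\done

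\subsection{The largest $O$-dimension}

To reach the hypotheses of Proposition 2 we use the fingerprint method of Kleitman and Winston (1982). It is closest to the container algorithm of Campos and Samotij (2024), which works with a product measure conditioned on a family closed under subsets. Here the main potential is the Shapley-Shubik index of a passer.

\stmt{Theorem 2.} {\it There are constants $c,C>0$ such that, for all large $n$, the largest $O$-dimension of a simple game with $n$ players lies between $\exp(c\sqrt n)$ and $\exp(C\sqrt n\log^{3/2}n)$.}

\stmt{Proof.} The lower bound is Example 2. For the upper bound let $L$ be any game. Fix $\eta$ as in Proposition 2, and put $r=\lceil\sqrt{n\log n}\,\rceil$ and $\beta=\eta r/n$. For each $X\in L$ we construct an ordinal game $K_X$ with $X\in K_X\subseteq L$, in such a way that only $n^{O(r)}$ different games occur.

If $|N\setminus X|<r$, take $K_X=2^X$. Otherwise choose $P\subseteq N\setminus X$ with $|P|=r$. We maintain disjoint sets $T,V$ with $T\subseteq X\subseteq T\cup V$, starting from $T=\emptyset$ and $V=N\setminus P$. They define the game
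$$B=\{S\subseteq V:S\cup T\in L\}$$
on the $\nu=n-|T|$ players of $N\setminus T$. Let $\Psi=\Phi(B)-1/\nu$, which is the contribution of the nonempty sets to $\Phi(B)$. Let $\lambda_s$ be the number of members of $B$ of size $s$. Each of $\Psi,\lambda_0,\lambda_1,\lambda_2$ is zero or lies in $[n^{-2},n^2]$.

Call $i\in V$ {\it heavy} if $\varphi_i(B)>\beta\Psi$, or if $i$ has more than $\beta\lambda_s$ swings of size $s$ for some $s\in\{0,1,2\}$. As long as there is a heavy player, remove the first one from $V$, and add it to $T$ if it belongs to $X$.

If this player $i$ is not in $X$, then $B$ shrinks and its set of players is unchanged, so none of the four quantities increases. If $i\in X$, then $B$ is replaced by $\{S\subseteq V\setminus\{i\}:S+i\in B\}$. Each $\lambda_s$ drops by at least the number of swings of size $s$ for $i$. The coefficient $u_s$ for $\nu$ players equals $w_{s-1}$ for $\nu-1$ players, so the new value of $\Phi$ is
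$$\sigma_i(B)=\Phi(B)-\varphi_i(B).$$
Hence $\Psi$ drops by at least $\varphi_i(B)$. Each addition to $T$ therefore multiplies one of the four quantities, which was positive, by a factor below $1-\beta$. It follows that $|T|=O(\beta^{-1}\log n)=O(r)$.

Consider the final $T$, $V$ and $B$. If $|V\setminus X|<r/\eta$, take $K_X=2^X$. Otherwise choose $H\subseteq V\setminus X$ with $|H|=3r$, and note that $a=|V|\ge r/\eta$. No player of $V$ is a passer of $B$, since it would be heavy. So $B$ has exactly $R=\nu-a\ge r$ passers. Each has index $\Phi(B)$, which gives $\Phi(B)\le1/R$. For $i\in V$ we conclude that
$$\varphi_i(B)\le\beta\Big(\frac1R-\frac1\nu\Big)\le\frac{\eta ra}{R\nu^2}.$$
Moreover $\beta\lambda_1\le\eta r$, $\beta\lambda_2\le\eta ra$, and $r\ge\sqrt\nu/\eta$ for large $n$. Proposition 2 gives an ordinal game $K\subseteq B$, chosen as a function of $B$ and $H$ only, and $K$ contains $X\setminus T$. Let $K_X$ be $K$ with the players of $T$ added as null players. It is ordinal, and $X\in K_X\subseteq L$.

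The sets $P$ and $T$ determine the whole run, because a removed player belongs to $X$ exactly when it belongs to the final $T$. So in the three cases $K_X$ is determined by $N\setminus X$, by $(P,T,V\setminus X)$, or by $(P,T,H)$. All these sets have size $O(r)$, which leaves $n^{O(r)}$ possibilities.\done

For our example no fingerprint is needed, and the logarithm disappears.

\stmt{Theorem 3.} {\it The committee system with $n$ voters has $O$-dimension $e^{\Theta(\sqrt n)}$.}

\stmt{Proof.} Only the upper bound remains. Let $L$ be the system, let $n$ be large, and put $r=\lceil\sqrt n/\eta\rceil$. Given $X\in L$, choose a player outside $X$ in each of the first $4r$ copies of $L_0$. Let $P$ be the first $r$ of these players and $H$ the rest. The game $B=\{S\in L:S\cap P=\emptyset\}$ has $R=r$ passers, and $a=n-r$.

A player $i\notin P$ is the pivot of $B$ only if $i$ and one of its at most four committee colleagues precede all of $P$. So $\varphi_i(B)\le8/r^2\le\eta a/n^2$. It has at most one swing of size $1$ and at most $n$ of size $2$. Proposition 2 gives an ordinal game inside $L$ that contains $X$ and depends only on $(P,H)$. There are at most $7^{4r}$ such pairs.\done

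We have not been able to remove the logarithmic factor for all games, but we expect the committee system to have the extremal order of growth.

\stmt{Conjecture 1.} Every simple game with $n$ players has $O$-dimension $e^{O(\sqrt n)}$.

\section{Conclusion}

For Legco, relaxing the factors from weighted to ordinal games reduces their number from three to one, except at size $18$. One might expect such a weak requirement to make every voting system simple. Theorem 1 shows that it does not. When any one of many small bodies may act alone, as with a right of initiative, the disagreement between the two indices can force $e^{c\sqrt n}$ factors. This bound holds for every class of games on which the indices agree. Theorem 2 shows that the disagreement can never force more than $\exp(n^{1/2+o(1)})$ factors. An exponential lower bound for any of the dimensions considered by Cheung and Ng must therefore use more than the agreement of these two indices.

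\section*{References}
{\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Beck, J., Fiala, T. (1981). ``Integer-making'' theorems. {\it Discrete Appl. Math.} 3, 1--8.

Campos, M., Samotij, W. (2024). Towards an optimal hypergraph container lemma. arXiv:2408.06617.

Carreras, F., Freixas, J. (2008). On ordinal equivalence of power measures given by regular semivalues. {\it Math. Social Sci.} 55, 221--234.

Cheung, W.-S., Ng, T.-W. (2014). A three-dimensional voting system in Hong Kong. {\it European J. Oper. Res.} 236, 292--297.

Chung, F., Graham, R., Frankl, P., Shearer, J. (1986). Some intersection theorems for ordered sets and graphs. {\it J. Combin. Theory Ser. A} 43, 23--37.

Diffo Lambo, L., Moulen, J. (2002). Ordinal equivalence of power notions in voting games. {\it Theory and Decision} 53, 313--325.

Freixas, J. (2010). On ordinal equivalence of the Shapley and Banzhaf values for cooperative games. {\it Internat. J. Game Theory} 39, 513--527.

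Freixas, J., Marciniak, D. (2010). On the notion of dimension and codimension of simple games. {\it Contributions to Game Theory and Management} 3, 67--81.

Freixas, J., Puente, M. A. (2001). A note about games-composition dimension. {\it Discrete Appl. Math.} 113, 265--273.

Kleitman, D., Winston, K. (1982). On the number of graphs without 4-cycles. {\it Discrete Math.} 41, 167--172.

Kober, S., Weltge, S. (2021). Improved lower bound on the dimension of the EU council's voting rules. {\it Optim. Lett.} 15.

Ley, E., Merkert, M., Strautz, H. (2026). Determining the dimension of the EU Council voting rule. arXiv:2611.37353.

Olsen, M., Kurz, S., Molinero, X. (2016). On the construction of high dimensional simple games. arXiv:1602.01581.

Owen, G. (1972). Multilinear extensions of games. {\it Management Sci.} 18, 64--79.

Straffin, P. (1977). Homogeneity, independence, and power indices. {\it Public Choice} 30, 107--118.

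Tomiyama, Y. (1987). Simple game, voting representation and ordinal power equivalence. {\it Internat. J. Policy and Information} 11, 67--75.
\par}

\end{document}
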